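\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\hb}{\widehat\beta}
\newcommand{\Vs}{V_{\mathrm{single}}}
\newcommand{\Vad}{\mathfrak V^{\mathrm{ad}}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\sm}{\mathrm{sm}}

\title{Pathwise Minimax Gaussian Mechanisms for\\Continual Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

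\begin{document}
\maketitle

\begin{abstract}
Continual unlearning publishes a model after every deletion request and must certify the whole sequence against exact retraining. For one-step Newton updates and at most $M$ deletions, Kuang and Xia showed that random walk noise has the worst-case variance of a single release. This article gives a guarantee at every release on every deletion path, with the same update, assumptions, and certificate. Our first mechanism uses $O(\log M)$ times the variance that certifies the current deletion set alone, floored at the one-record value. This factor is optimal, and for the count-based random walk it is at least $M^2$. Our second mechanism has cost independent of the sample size and applies to general smooth objectives. For these, a packing number of the Newton trajectory determines the optimal factor on each path up to logarithms. Under random deletion order, this mechanism attains the single-release order $M^2/n^4$, whereas the best of the earlier random walks uses at least $M^{7/2}/n^4$, up to a common smoothness factor. We also answer their question about adaptive covariances. Adapting to earlier releases never lowers the minimax variance, which equals the value of a semidefinite program. We evaluate it exactly or with sharp asymptotic constant for their residual classes, under a tail condition in the case of set-based increments.
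\end{abstract}

\section{Introduction}

A deployed model may receive deletion requests for as long as it remains in use. Refitting after each request is costly, so one often takes a Newton step from the original fit and adds noise to hide the remaining error \citep{guo2020,sekhari2021}. An observer sees every model published along the way. The noise must therefore hide all of these errors jointly.

\citet{kuang2026} study this problem under Gaussian differential privacy (GDP). They compare independent noise, denoted IND, with a Gaussian random walk, denoted RW. Their main variance theorem shows that RW saves a factor of order $M$ over IND, where $M$ is the deletion cap. In the worst case over deletion paths, RW is as accurate as one release after $M$ deletions.

That comparison is made at the least favorable deletion set, where $M$ gradients point in the same direction. Most releases are much easier. Early releases involve few records, and the gradients of randomly chosen records largely cancel. RW benefits only partly from either effect. For example, its count-based version adds at least $M^2$ times the single-release variance after the first deleted record.

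We ask whether each release can be nearly as accurate as if it were the only one. The answer is yes, because the residuals have a common source. Up to a small correction, each is obtained by evaluating one slowly changing Taylor remainder at a known point, the Newton step. We add a Gaussian process to this remainder and evaluate it at the same points. Releases then share noise according to the positions of their Newton steps.

\subsection{Related work}

The closest work is \citet{kuang2026}, from which we take the update, the certificate, and the variance criterion. They prove optimality among covariances fixed before release and leave open the case of covariances that depend on deleted records and earlier releases. Our use of Gaussian conditioning for certification, and of sign averaging for lower bounds, extends their arguments.

For one deletion batch, \citet{pandey2026} certify a Newton step in high dimensions, and \citet{rubinstein2026} show that its error is smaller for random than for adversarial sets. \citet{heinzler2026} and \citet{benarroch2026} calibrate unlearning noise to the retained data or to the deleted record. \citet{shang2026} certify long sequences in high dimensions with independent noise, using additional Newton iterations on the retained data. We hold the update fixed and change only the noise.

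Several of our tools come from private data analysis. \citet{hall2013} release functions by adding Gaussian processes. \citet{blasiok2019} use chaining and packing numbers for instance-optimal query release. Our hierarchy of points is a variant of the cover tree of \citet{beygelzimer2006}. \citet{ntu2026} and \citet{nikolov2026} answer online linear queries with maximum error within polylogarithmic factors of the offline factorization optimum. The latter paper describes online mechanisms by nested covariance matrices and reduces general private mechanisms to them up to constants. Theorem~\ref{thm:adaptive} is a lossless reduction of this kind for conditionally Gaussian noise under GDP.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*)]
\item We construct a mechanism, INDEX, whose variance at each release is $O(\log M)$ times the single-release variance for the current set. The constant is explicit and free of the dimension, and the logarithm is necessary.

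\item For general smooth objectives, a second mechanism, TREE, is optimal on every path up to logarithmic factors. The optimal worst-case factor has order $\log M$ in dimension $p\le3$ and order $M^{1-4/p}(\log M)^{4/p}$ for $p\ge5$.

\item Under random deletion order, TREE matches a single release up to a constant and improves on set-based RW by a factor of order at least $M^{3/2}$. Either mechanism can be combined with RW so that no release is asymptotically worse than under RW.

\item We characterize the minimax variance when covariances adapt to deleted records and earlier releases, and evaluate it for the classes of \citet{kuang2026}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:mechanisms} decomposes the residual and constructs the mechanisms. Section~\ref{sec:variance} states the variance, optimality, and accuracy results, and Section~\ref{sec:discussion} records their limits. All proofs are in the supplementary material.

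\section{Continual unlearning}\label{sec:setup}

\subsection{Problem setup}

For $S\subseteq[n]$ with $|S|\le M$, let $\hb_S$ minimize
\[
L_S(\beta)=\lambda\mathcal P(\beta)+\sum_{i\notin S}\ell_i(\beta),\qquad\beta\in\R^p,
\]
and put $\hb=\hb_\varnothing$. The losses are \emph{single-index} if $\ell_i$ depends on $\beta$ only through $x_i^\top\beta$. Write
\[
g_i=\nabla\ell_i(\hb),\qquad g_S=\sum_{i\in S}g_i,\qquad H_S=\nabla^2L_S(\hb),\qquad u_S=H_S^{-1}g_S .
\]
The Newton update is $\hb+u_S$, and its residual is $e_S=\hb+u_S-\hb_S$. A \emph{path} $P$ is a chain $\varnothing=S_0\subsetneq\cdots\subsetneq S_T$ with $|S_T|\le M$. It is a \emph{singleton path} if $|S_t|=t$. A policy chooses each set, or stops, after seeing the earlier releases. Unmarked norms are Euclidean or operator norms.

Our upper bounds need only a deterministic assumption. For constants $\kappa,G,C_\ell>0$ and $B,C_r\ge0$, put
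\[
C_L=nC_\ell+C_r,\qquad\rho_1=\frac G\kappa,\qquad\bar\rho=M\rho_1,\qquad
\eta=M\Big(\frac1n+\frac{C_r}{C_L}+\frac B\kappa+\frac{C_LG}{\kappa^2}\Big).
\]

\begin{assumption}\label{ass:det}
For $|S|\le M$, the objective $L_S$ is convex and $H_S\succeq\kappa I$. For each $i$, $\|g_i\|\le G$ and $0\preceq\nabla^2\ell_i(\hb)\preceq BI$. Within distance $2\bar\rho$ of $\hb$, each $\nabla^2\ell_i$ is $C_\ell$-Lipschitz and $\lambda\nabla^2\mathcal P$ is $C_r$-Lipschitz. Finally, $\eta\le1/10$.
\end{assumption}

\begin{assumption}\label{ass:kx}
Assumptions 3.1--3.3 of \citet{kuang2026} hold with $p$ fixed, and $M(\log n)^k/n\to0$ for every $k$.
\end{assumption}

Those assumptions describe independent, identically distributed records with sub-Gaussian features and a smooth convex single-index loss. We use them only through the following facts, established there in Lemma S.1.1, its proof, and the proof of Theorem 4.1. The scores $X_i=\nabla\ell_i(\beta_0)$ at the population minimizer $\beta_0$ have mean zero. On an event $\cH_n$ of probability tending to one, a fixed convex neighborhood of $\beta_0$ contains a ball of fixed radius around $\hb$. The curvature, gradient, Hessian, and Lipschitz bounds in Assumption~\ref{ass:det} hold throughout this neighborhood, with $\kappa\asymp\|H_\varnothing\|\asymp n$ and with $G,B,C_\ell,C_r$ polylogarithmic in $n$. We take $G$ and $C_\ell$ bounded away from zero. Thus Assumption~\ref{ass:det} holds on $\cH_n$ for large $n$, with $\eta\to0$. Statements about typical data need one more condition.

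\begin{assumption}\label{ass:score}
The law of a record does not depend on $n$, and $0<\E\|X_1\|^2<\infty$.
\end{assumption}

Constants $c,C>0$ depend only on $p$, and also on the model when Assumption~\ref{ass:score} is used.

\subsection{Transcript certification}

An \emph{adaptive Gaussian mechanism} releases
\begin{equation}\label{eq:adaptive}
Y_t=\theta_t+Z_t,\qquad Z_t=\sum_{s<t}A_{ts}Z_s+\Gamma_t^{1/2}\varepsilon_t ,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,I_p)$ vectors. The matrices $A_{ts}$ and $\Gamma_t\succeq0$ are measurable functions of the data, $S_1,\dots,S_t$, and $Y_1,\dots,Y_{t-1}$. Unlearning uses $\theta_t=\hb+u_{S_t}$. For a map $\zeta$ from deletion sets to $\R^p$ with $\zeta(\varnothing)=0$, the reference experiment uses $\theta_t=\hb+u_{S_t}-\zeta(S_t)$. The choice $\zeta(S)=e_S$ gives matched exact retraining.

The mechanism \emph{certifies} a class $\cU$ of such maps if, for every $\zeta\in\cU$ and every policy, the two transcripts are $\mu$-GDP given the data. This means that they are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$, at every test level and in both directions \citep{dong2022}. With $A=(A_{ts})$ strictly lower block triangular, the allocated covariance and variance are
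\[
\Sigma=(I-A)^{-1}\operatorname{diag}(\Gamma_1,\dots,\Gamma_T)(I-A)^{-\top},\qquad V_t=\|\Sigma_{tt}\| .
\]
This agrees with the criterion of \citet{kuang2026} for IND, RW, and fixed covariances. If the coefficients ignore earlier releases, $\Sigma$ is the covariance of the noise on a fixed path. We write $\E_P$ for expectation under unlearning along the fixed path $P$, and $\zeta(P)$ for the stacked vector $(\zeta(S_t))_{t=1}^T$.

The Newton update sees the objective only through two derivatives at $\hb$. Let $\cU_\sm$ consist of the residual maps of all problems that satisfy Assumption~\ref{ass:det} with the given constants, and whose losses and regularizer have the given gradients and Hessians at $\hb$. For single-index losses, let $\cU_\idx\subseteq\cU_\sm$ be the subclass arising from single-index losses with the given $x_i$. The actual residual map belongs to both classes.

\subsection{Benchmarks}

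Fix a floor $0<\rho\le\bar\rho$ and define
\[
s_S=\max(\|u_S\|,\rho),\qquad
\Vs(S)=\Big(\frac{C_L\|H_S^{-1}\|s_S^2}{2\mu}\Big)^2,\qquad
\Lambda=1+\log\frac{\bar\rho}\rho .
\]
\citet{kuang2026} bound $\|e_S\|$ by
\[
r^\set(S)=\frac{C_L\|H_S^{-1}\|\|g_S\|^2}{2\kappa^2}\le r^\cnt(|S|)=\frac{C_LG^2|S|^2}{2\kappa^3},
\]
so variance $r^\set(S)^2/\mu^2$ certifies one release. For $\rho=\rho_1$ we have $\Lambda=1+\log M$ and $\Vs(S)\le\max\{r^\set(S),r^\cnt(1)\}^2/\mu^2$. A floor as small as $n^{-k}$ still gives $\Lambda=O(\log n)$.

They also bound residual increments by $d^\set\le d^\cnt$. For $S'=S\cup\{i\}$ and $\rho_S=\|g_S\|/\kappa$, the bound $d^\set(S,S')$ is the smaller of $r^\set(S)+r^\set(S')$ and
\begin{equation}\label{eq:dset}
\frac{\|H_{S'}^{-1}\|}2\Big\{C_L(\rho_S+\rho_{S'})\frac{\min(G,\|g_i\|+B\rho_S)}\kappa+C_\ell\rho_S^2\Big\}
+\frac{C_L\rho_S^2}2\|H_{S'}^{-1}-H_S^{-1}\| .
\end{equation}
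They prove that $|r^\set(S')-r^\set(S)|\le d^\set(S,S')$. The bound $d^\cnt$ depends on the sets only through their sizes. For either pair of bounds, let $R$ and $D$ be the maxima of $\sum_tr_t^2$ and $(\sum_td_t)^2$ over allowed paths. IND uses variance $R/\mu^2$, and RW uses increment variances $d_t\sqrt D/\mu^2$. Computable RW replaces $D^\set$ by an upper bound. Their class $\cU_0$ imposes $\|\zeta(S)\|\le r(S)$, and their class $\cU_\Delta$ imposes $\|\zeta(S')-\zeta(S)\|\le d(S,S')$ for singleton deletions.

\section{Residual decomposition and transcript certification}\label{sec:mechanisms}

\subsection{Decomposition of the residual}

Define the Taylor remainders
\[
F_i(v)=\nabla\ell_i(\hb+v)-g_i-\nabla^2\ell_i(\hb)v,\qquad f_S=\sum_{i\notin S}F_i .
\]
The residual involves these functions at the unknown point $\hb_S-\hb$. The next lemma moves the evaluation to the known point $u_S$.

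\begin{lemma}\label{lem:decomp}
Under Assumption~\ref{ass:det},
\[
H_Se_S=f_S(u_S)+C_Ls_S^2Q_S ,
\]
where $Q_\varnothing=0$ and $\|Q_{S'}-Q_S\|\le6\eta|S'\setminus S|/M$ whenever $S\subseteq S'$ and $|S'|\le M$.
\end{lemma}

After normalization by $s_S^2$, the correction varies slowly, so a small random walk hides it. Both of our mechanisms therefore add
\begin{equation}\label{eq:noise}
Z_t=H_{S_t}^{-1}\Big\{\xi_t+\frac{6\sqrt\eta\,C_Ls_{S_t}^2}\mu\,W_0(|S_t|/M)\Big\},
\end{equation}
where $W_0$ is a standard Brownian motion in $\R^p$. The independent term $\xi_t$ hides $f_{S_t}(u_{S_t})$.

\subsection{Gaussian release mechanisms}

\textbf{INDEX.} For single-index losses, each $F_i$ is a function of one variable. Put $\omega_i=x_i/\|x_i\|$, with $\omega_i=0$ if $x_i=0$. The function $q(y)=1/\{2\Lambda\max(|y|,\rho)\}$ is a probability density on $[-\bar\rho,\bar\rho]$. Let $k_z(y)=|z-y|$ for $y$ between $0$ and $z$, and $k_z(y)=0$ otherwise. Let $\Xi_i$ and $\bar\Xi_i$, $i\le n$, be independent copies of the Wiener integral process
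\[
\Xi(z)=\int_{-\bar\rho}^{\bar\rho}k_z(y)\,q(y)^{-1/2}\,dW(y),\qquad|z|\le\bar\rho .
\]
INDEX uses
\begin{equation}\label{eq:index}
\xi_t=\frac{C_\ell\sqrt{n+M}}{\mu\sqrt{1-\eta}}
\Big\{\sum_{i=1}^n\omega_i\Xi_i(\omega_i^\top u_{S_t})-\sum_{i\in S_t}\omega_i\bar\Xi_i(\omega_i^\top u_{S_t})\Big\}.
\end{equation}
Evaluating this sum takes one pass over the features.

\textbf{TREE.} This mechanism needs neither that pass nor the single-index form. For each scale $\sigma\in\{\rho,2\rho,4\rho,\dots\}$ it keeps a tree of points, whose root is the origin and has level $0$. At release $t$, the point $u=u_{S_t}$ is assigned to the smallest scale $\sigma\ge\|u\|$. Suppose that $u$ is not yet a node of this tree. Find the largest integer $i\ge0$ for which some node of level at most $i$ lies within distance $2^{-i}\sigma$ of $u$. Attach $u$ to the earliest such node, and give it level $j(u)=i+1$ and length $\delta_u=2^{-i}\sigma$.

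Put $\bar N_j=\min\{M,2\Lambda(2^{j+1}+1)^p\}$ and $A_\star=\sum_{j\ge1}4^{-j}\bar N_j^{1/2}$. If $z$ is the $k$th node created at level $j\ge1$, counting over all scales, its share of the budget is
\begin{equation}\label{eq:weights}
\pi_z=\frac1{8j(j+1)k\log^2(k+1)}+\frac{4^{-j}}{2A_\star\bar N_j^{1/2}} .
\end{equation}
Each new node $z$ receives a fresh $p\times(p+1)$ matrix $W_z$ of independent Brownian motions. Let $\mathcal A_t$ consist of the node $u_{S_t}$ and its ancestors, without the root. TREE uses
\begin{equation}\label{eq:tree}
\xi_t=\frac{\sqrt{2p}\,C_L}\mu\sum_{z\in\mathcal A_t}\frac{\delta_z}{\sqrt{\pi_z}}\,
W_z\Big(1+\frac{|S_t|}n\Big)\begin{pmatrix}\delta_z\\u_{S_t}-z\end{pmatrix}.
\end{equation}
Beyond solving linear systems in $H_{S_t}$, release $t$ takes $O(tp^2)$ operations.

\begin{theorem}\label{thm:cert}
Under Assumption~\ref{ass:det}, TREE certifies $\cU_\sm$. For single-index losses, INDEX certifies $\cU_\idx$. In particular, under Assumption~\ref{ass:kx} and for large $n$, both transcripts are $\mu$-GDP relative to matched exact retraining, for every data set in $\cH_n$ and every policy.
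\end{theorem}

\section{Efficiency and utility}\label{sec:variance}

We first compare each release with its own single-release benchmark. We then return to the worst-case criterion and finally bound the realized errors.

\subsection{Variance efficiency}

\begin{theorem}\label{thm:index}
\textnormal{(i)} For single-index losses satisfying Assumption~\ref{ass:det}, INDEX has
\[
V_t\le(4\Lambda+144\eta)\,\Vs(S_t)
\]
at every release on every path. For $\rho=\rho_1$, the factor is at most $4\log M+19$.

\textnormal{(ii)} Suppose Assumptions~\ref{ass:kx} and~\ref{ass:score} hold, $\rho=\rho_1$, and $M\ge n^\epsilon$ for a fixed $\epsilon>0$. With probability tending to one, there is a singleton path $P$ on which every adaptive Gaussian mechanism certifying $\cU_\idx$ has
\[
\max_t\frac{\E_PV_t}{\Vs(S_t)}\ge c\log M .
\]
\end{theorem}

In comparison, $\sqrt{D^\cnt}\ge M^2r^\cnt(1)$, so count-based RW has ratio at least $M^2$ at the first release of every singleton path.

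Without the single-index form, the optimal factor depends on how widely the Newton steps are spread. Consider the closed balls with centers $u_{S_t}$ and radii $\epsilon s_{S_t}$ along a path $P$. Let $N_P(\epsilon)$ be the largest number of them that are pairwise disjoint and avoid the origin, and set
\[
\Psi(P)=\sup_{0<\epsilon\le1/2}\epsilon^4N_P(\epsilon).
\]

\begin{theorem}\label{thm:tree}
Suppose Assumption~\ref{ass:det} holds.

\textnormal{(i)} TREE has $V_t\le CK_t\Vs(S_t)$, where $K_t=1+\sum_{z\in\mathcal A_t}16^{-j(z)}/\pi_z$. On every path,
\[
K_t\le C\{1+\Psi(P)\}\log^5(M+1),\qquad
K_t\le C\begin{cases}\Lambda,&p\le3,\\ \Lambda\log^2(M+1),&p=4,\\ \Lambda^{4/p}M^{1-4/p},&p\ge5.\end{cases}
\]

\textnormal{(ii)} On every path, every adaptive Gaussian mechanism certifying $\cU_\sm$ has
\[
\max_t\frac{\E_PV_t}{\Vs(S_t)}\ge c\Psi(P).
\]
It also has $\E_PV_t\ge c(C_L\|H_{S_t}^{-1}\|\|u_{S_t}\|^2/\mu)^2$ for each $t$.

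\textnormal{(iii)} Let $p\ge5$ and $\rho=\rho_1$. For all large $M$ and $n\ge70M$, some problem satisfying Assumption~\ref{ass:det} has a singleton path with $\Psi(P)\ge cM^{1-4/p}(\log M)^{4/p}$.
\end{theorem}

Part (ii) holds even if the mechanism is told the path in advance. Its second assertion shows that $\Vs$ has the correct order for one release above the floor. Part (iii) and Theorem~\ref{thm:index}(ii) show that the second bound in (i) is sharp for $\rho=\rho_1$ and every $p\ne4$.

These gains do not require giving up the sharp worst-case constant of RW.

\begin{corollary}\label{cor:select}
Let $V_t^{\mathrm{rw}}$ be the variance of count-based, set-based, or computable RW, and let $V_t^{\mathrm{new}}$ be that of INDEX or TREE. Under Assumption~\ref{ass:kx}, for each $0<\alpha<1$ there is a mechanism with the same guarantee relative to exact retraining and with
\[
V_t=\min\{V_t^{\mathrm{rw}}/(1-\alpha),\ V_t^{\mathrm{new}}/\alpha\}
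\]
at every release on every path.
\end{corollary}

We next quantify the improvement on typical paths. Put $\nu_n=C_L^2/(\mu^2n^6)$, which is $\mu^{-2}n^{-4}$ up to logarithms. We write $X_n=\Omega_p(a_n)$ when $a_n/X_n=O_p(1)$.

\begin{theorem}\label{thm:random}
Suppose Assumptions~\ref{ass:kx} and~\ref{ass:score} hold and $M\to\infty$. Let $P$ delete $M$ records one at a time, in an order independent of the data. Then $\max_t\E_PV_t/\nu_n$ satisfies the following bounds.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ll}
\text{Mechanism}&\text{Bound}\\ \hline
\text{Count-based RW}&\Omega_p(M^4)\\
\text{Set-based or computable RW}&\Omega_p(M^{7/2})\\
\text{Any adaptive Gaussian mechanism certifying set-based }\cU_0\cap\cU_\Delta&\Omega_p(M^{5/2})\\
\text{TREE with }\rho=\sqrt M/n&O_p(M^2)\\
\text{Any adaptive Gaussian mechanism certifying }\cU_\sm&\Omega_p(M^2)
\end{array}
\]
\end{theorem}

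Thus TREE has the optimal order, with no logarithmic loss, and it remains certified if the requests turn out to be adversarial. By the third row, no Gaussian calibration to the residual and singleton increment bounds alone can achieve this order.

\subsection{Covariance optimality}

We now consider the worst-case criterion under singleton deletion, and take all path maxima over singleton paths of length $M$. Let $\Vad(\cU)$ be the infimum, over adaptive Gaussian mechanisms certifying $\cU$, of the supremum of $V_t$ over times, paths, and earlier releases. Call a family $(\Sigma_P)$ of positive semidefinite matrices \emph{nested} if its leading $pt\times pt$ blocks agree whenever two paths agree through time $t$.

\begin{theorem}\label{thm:adaptive}
Let $\cU$ be any class. If an adaptive Gaussian mechanism certifies $\cU$ and every $\E_PV_t$ is finite, then another one certifies $\cU$, has coefficients that ignore earlier releases, and has variance at most $\E_PV_t$ for every $P$ and $t$. Moreover,
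\[
\Vad(\cU)=\inf\Big\{\max_{P,t}\|(\Sigma_P)_{tt}\|:\ (\Sigma_P)\text{ nested},\ \zeta(P)\zeta(P)^\top\preceq\mu^2\Sigma_P\text{ for all }P,\ \zeta\in\cU\Big\}.
\]
\end{theorem}

The competing mechanism need only satisfy GDP for the transcript. It need not satisfy a composition budget on each history. To evaluate the program, let $g_*=\max_{|S|\le M}\|g_S\|$, and let $g_{\mathrm{top}}$ be the sum of the $M$ largest $\|g_i\|$.

\begin{proposition}\label{prop:values}
Under Assumption~\ref{ass:kx}, the following hold on $\cH_n$ for large $n$.

\textnormal{(i) Count-based bounds.} We have $\Vad(\cU_0)=R^\cnt/\mu^2$, $\Vad(\cU_\Delta)=D^\cnt/\mu^2$, and $\Vad(\cU_0\cap\cU_\Delta)=\{1+o(1)\}D^\cnt/\mu^2$.

\textnormal{(ii) Set-based bounds.} We have $\Vad(\cU_0)=R^\set/\mu^2$. If $g_{\mathrm{top}}>0$ and $\cU$ is $\cU_\Delta$ or $\cU_0\cap\cU_\Delta$, then
\[
\Big\{\frac{g_*}{(1+3\eta)g_{\mathrm{top}}}\Big\}^4\frac{D^\set}{\mu^2}\le\Vad(\cU)\le\frac{D^\set}{\mu^2}.
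\]

\textnormal{(iii)} Suppose Assumption~\ref{ass:score} also holds, and put $\bar F(z)=\Pp(\|X_1\|>z)$. Suppose that $X_1$ is bounded, or that $\bar F(bz)/\bar F(z)\to0$ as $z\to\infty$ for every $b>1$. Then the two classes in \textnormal{(ii)} have $\Vad(\cU)=\{1+o_p(1)\}D^\set/\mu^2$.
\end{proposition}

The tail condition covers Gaussian and exponential tails. Under it, set-based RW is asymptotically minimax for the worst-case criterion among all adaptive Gaussian mechanisms, with constant one.

\subsection{Utility}

An adaptive policy could try to steer toward sets at which the realized noise is large. The next result shows that this costs at most logarithmic factors. Put $K_t=\Lambda$ for INDEX.

\begin{proposition}\label{prop:utility}
Under Assumption~\ref{ass:det}, fix a policy and $0<\alpha<1/2$. For TREE, and for INDEX with single-index losses, with probability at least $1-\alpha$ given the data,
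\[
\|Y_t-\hb_{S_t}\|^2\le C\Big\{\mu^2+K_t\log^2\frac{n\bar\rho}{\alpha\rho}\Big\}\Vs(S_t)\qquad\text{for all }t\le T .
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

For single-index losses, certifying every intermediate Newton update costs a factor of order $\log M$ over certifying each alone. Under random deletion order, the largest variance along the path exceeds that of one final release by only a constant factor.

Our lower bounds concern the one-step update and mechanisms of the form \eqref{eq:adaptive}. The classes $\cU_\sm$ and $\cU_\idx$ require convexity of the retained objectives but not of each loss. INDEX makes a pass over the features, which costs about as much as another gradient step, so TREE is the relevant choice when speed matters. As with set-based RW, the noise covariance depends on the deleted records in both compared experiments. A logarithmic gap remains at $p=4$, and we have not tested the mechanisms numerically.

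\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We first reduce certification to a covariance inequality and derive a lower bound from it. We then prove the results in the order stated.

\section{Gaussian certificates}

We use two known facts. A $\mu$-GDP pair is a post-processing of the pair $N(0,1),N(\mu,1)$, so its Kullback--Leibler divergence is at most $\mu^2/2$ \citep{dong2022}. Also, suppose that at each common history the next outputs are $\mu_t$-GDP, where $\mu_t$ is determined by the history and $\sum_t\mu_t^2\le\mu^2$ always. Then the transcripts are $\mu$-GDP \citep{smith2022}.

For $\Sigma\succeq0$, put $\|z\|_\Sigma^2=\sup_b(2b^\top z-b^\top\Sigma b)$. This equals $z^\top\Sigma^+z$ on the range of $\Sigma$ and is infinite elsewhere. The condition $\|z\|_\Sigma^2\le h$ is equivalent to $zz^\top\preceq h\Sigma$. When it holds, we say that a $N(0,\Sigma)$ vector \emph{covers} $z$ at cost $h$. The following rules follow from the definition and Cauchy--Schwarz.
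\begin{enumerate}[label=(\alph*)]
\item Applying one linear map to both noise and target does not increase the cost. Multiplying only the noise by $k$ divides the cost by $k^2$.
\item Costs add when independent noises and their targets are stacked or summed.
\item Wiener integrals $(\int k_t\,dW)_t$ cover $(\int k_t(y)\psi(y)\,dy)_t$ at cost $\int\|\psi\|^2$. In particular, Brownian motion at times in $[0,\tau]$ covers the values of an $l$-Lipschitz function vanishing at zero at cost $l^2\tau$.
\end{enumerate}

\begin{lemma}\label{lem:cover}
\textnormal{(i)} Let $(Z_P)$ be a centered Gaussian family indexed by paths, and add $Z_{(S_0,\dots,S_t)}$ at release $t$. This is an adaptive Gaussian mechanism whose coefficients ignore earlier releases. It certifies $\zeta$ if the noise along every fixed path $P$ covers $\zeta(P)$ at cost $\mu^2$.

\textnormal{(ii)} Any adaptive Gaussian mechanism certifying $\zeta$ satisfies $\{b^\top\zeta(P)\}^2\le\mu^2\E_P(b^\top\Sigma b)$ for all $P$ and $b$.
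\end{lemma}

\begin{proof}
At a common history, the two laws of $Y_t$ in \eqref{eq:adaptive} have covariance $\Gamma_t$. Their means differ by $m_t=\zeta(S_t)-\sum_{s<t}A_{ts}\zeta(S_s)$. Since $I-A$ is invertible,
\begin{equation}\label{eq:chain}
\sum_t\|m_t\|_{\Gamma_t}^2=\|\zeta(P)\|_\Sigma^2 .
\end{equation}

For (i), whether the policy follows a given path through time $t$ depends only on the earlier noise on that path and on independent randomness. The conditional law of the current noise is therefore its Gaussian regression on that earlier noise. This gives \eqref{eq:adaptive}, with $\Sigma$ the covariance along the fixed path. By \eqref{eq:chain}, composition applies with $\mu_t=\|m_t\|_{\Gamma_t}$.

For (ii), use the policy that follows $P$. By the chain rule and \eqref{eq:chain}, the divergence of the unlearning law from the reference law is $\E_P\|\zeta(P)\|_\Sigma^2/2$. Hence $2b^\top\zeta(P)-\E_P(b^\top\Sigma b)\le\mu^2$ for every $b$. Optimizing over multiples of $b$ gives the claim.
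\end{proof}

\begin{lemma}\label{lem:signs}
Fix a path $P$, distinct times $t_1,\dots,t_N$, unit vectors $w_k$, and numbers $b_k>0$. Suppose that for every $\varsigma\in\{-1,1\}^N$ some $\zeta\in\cU$ satisfies $\varsigma_kw_k^\top\zeta(S_{t_k})\ge b_k$ for all $k$. Then every adaptive Gaussian mechanism certifying $\cU$ has
\[
\max_k\frac{\E_PV_{t_k}}{b_k^2}\ge\frac N{\mu^2},\qquad\max_k\E_PV_{t_k}\ge\frac1{\mu^2}\sum_kb_k^2 .
\]
\end{lemma}

\begin{proof}
For $\alpha_k>0$, apply Lemma~\ref{lem:cover}(ii) to the vector with block $\varsigma_k\alpha_kw_k$ at time $t_k$ and zeros elsewhere. The law defining $\E_P$ does not depend on $\zeta$. Averaging over $\varsigma$ therefore removes the cross terms and gives $(\sum_k\alpha_kb_k)^2\le\mu^2\sum_k\alpha_k^2\E_PV_{t_k}$. Take $\alpha_k=1/b_k$ and then $\alpha_k=b_k$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}

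\begin{proof}
Put $\gamma=C_L/\kappa$, so that $s_S\le\bar\rho$ and $\gamma\bar\rho\le\eta\le0.1$. Let $F_0$ be the gradient remainder of $\lambda\mathcal P$, and put $F_S=f_S+F_0$. Then $\nabla L_S(\hb+v)=-g_S+H_Sv+F_S(v)$. The Jacobian $\nabla F_S$ vanishes at zero and is $C_L$-Lipschitz on $\|v\|\le2\bar\rho$.

\textit{Residuals.} The map $v\mapsto u_S-H_S^{-1}F_S(v)$ is a contraction of the ball $\|v\|\le2\|u_S\|$, because there $\|H_S^{-1}F_S(v)\|\le0.2\|u_S\|$ and $\|H_S^{-1}\nabla F_S(v)\|\le0.2$. Its fixed point $v_S$ gives a stationary point of the convex function $L_S$ with positive definite Hessian. Hence $v_S=\hb_S-\hb$, and
\begin{equation}\label{eq:res}
e_S=H_S^{-1}F_S(v_S),\qquad\|v_S\|\le1.2s_S,\qquad\|e_S\|\le0.72\,C_L\|H_S^{-1}\|s_S^2\le0.72\gamma s_S^2 .
\end{equation}
The decomposition holds with $Q_S=\{E_S+F_0(u_S)\}/(C_Ls_S^2)$, where
\[
E_S=F_S(v_S)-F_S(u_S)=-\int_0^1\nabla F_S(u_S-ye_S)e_S\,dy,\qquad\|E_S\|\le C_L\gamma s_S^3 .
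\]
Clearly $Q_\varnothing=0$.

\textit{Increments.} It suffices to treat $S'=S\cup\{i\}$. Use primes for quantities at $S'$, and put $H_i=\nabla^2\ell_i(\hb)$, $s_+=\max(s,s')$, and $s_-=\min(s,s')$. Since $u'-u=H_{S'}^{-1}(g_i+H_iu)$,
\begin{equation}\label{eq:step}
\|u'-u\|\le1.1\rho_1 .
\end{equation}
Subtracting the residual equations, as in \citet{kuang2026}, gives
\[
H_{S'}(e'-e)=F_{S'}(v')-F_{S'}(v)-F_i(v)+H_ie .
\]
As $s_+(C_\ell/C_L+B/\kappa)\le0.1\rho_1$, it follows that
\[
\|e'-e\|\le1.2\gamma s_+(1.1\rho_1+\|e'-e\|)+0.072\gamma s_+\rho_1 .
\]
Thus $\|e'-e\|\le1.6\gamma s_+\rho_1\le0.16\rho_1$. The integrands defining $E'$ and $E$ differ by
\[
\nabla F_{S'}(u'-ye')(e'-e)+\{\nabla F_{S'}(u'-ye')-\nabla F_{S'}(u-ye)\}e-\nabla F_i(u-ye)e .
\]
Using $C_\ell s_+\le0.1C_L\rho_1$, we obtain
\[
\|E'-E\|\le\{1.2\cdot1.6+(1.26+0.12)\cdot0.72\}C_L\gamma s_+^2\rho_1\le3C_L\gamma s_+^2\rho_1 .
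\]

\textit{Normalization.} Apply the bound on $\|E_S\|$ at the set with the smaller scale to get
\[
\Big\|\frac{E'}{C_Ls'^2}-\frac E{C_Ls^2}\Big\|
\le3\gamma\rho_1+\gamma s_-\Big(1-\frac{s_-^2}{s_+^2}\Big)
\le3\gamma\rho_1+2\gamma(s_+-s_-)\le5.2\gamma\rho_1 .
\]
The regularizer contributes at most $C_r/(2C_L)$ to each of $Q$ and $Q'$. Therefore $\|Q'-Q\|\le5.2\gamma\rho_1+C_r/C_L\le6\eta/M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

\begin{proof}
Fix a path and a problem in the relevant class. The noise is the same for all such problems. By Lemma~\ref{lem:decomp} and rule (c), the values $W_0(|S_t|/M)$ cover $(Q_{S_t})_t$ at cost $36\eta^2$. The second term in braces in \eqref{eq:noise} thus covers $(C_Ls_{S_t}^2Q_{S_t})_t$ at cost $\eta\mu^2$. By Lemma~\ref{lem:cover}(i), it remains to show that $(\xi_t)_t$ covers $(f_{S_t}(u_{S_t}))_t$ at cost $(1-\eta)\mu^2$.

\textit{INDEX.} We have $F_i(v)=\omega_i\varphi_i(\omega_i^\top v)$, where $\varphi_i(0)=\varphi_i'(0)=0$ and $|\varphi_i''|\le C_\ell$ almost everywhere on $[-\bar\rho,\bar\rho]$. Taylor's formula gives $\varphi_i(z)=\int k_z\varphi_i''$. By rule (c), each of $\Xi_i$ and $\bar\Xi_i$ covers any finite list of values of $\varphi_i$ at cost $\int(\varphi_i'')^2q\le C_\ell^2$. Now $f_S=\sum_{i=1}^nF_i-\sum_{i\in S}F_i$, and a path uses at most $n+M$ processes. The multiplier in \eqref{eq:index} gives the required cost.

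\textit{Geometry of the trees.} The integer $i$ in the insertion rule exists, because $i=0$ is admissible and $u$ differs from the finitely many existing nodes. Levels increase strictly from parent to child, and $z$ lies within $\delta_z$ of its parent. Summing a geometric series shows that each descendant of $z$ also lies within $\delta_z$ of $z$. Two nodes of level at most $j$ in one tree are more than $2^{-j}\sigma$ apart, by maximality of $i$ when the later one was inserted. A volume comparison allows at most $(2^{j+1}+1)^p$ such nodes. There are at most $2\Lambda$ scales, so the total number $N_j$ of level-$j$ nodes is at most $\bar N_j$. Since $\sum_{k\ge1}1/\{k\log^2(k+1)\}\le4$, we obtain $\sum_z\pi_z\le1$.

\textit{TREE.} For a node $z$ with parent $z'$, define the $p\times(p+1)$ matrix
\[
J_z(f)=\Big[\ \frac{f(z)-f(z')-\nabla f(z')(z-z')}{\delta_z^2},\quad\frac{\nabla f(z)-\nabla f(z')}{\delta_z}\ \Big].
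\]
Telescope the first-order Taylor polynomials of $f_{S_t}$ along the branch from the root to $u_{S_t}$, evaluating each at $u_{S_t}$. The polynomial at the root vanishes, so
\[
f_{S_t}(u_{S_t})=\sum_{z\in\mathcal A_t}\delta_zJ_z(f_{S_t})\begin{pmatrix}\delta_z\\u_{S_t}-z\end{pmatrix}.
\]
The map $J_z$ is linear, and $\|J_z(f)\|_F\le(p+1/4)^{1/2}\operatorname{Lip}(\nabla f)$. Also $\operatorname{Lip}(\nabla f_S)\le C_L$ and $\operatorname{Lip}(\nabla f_S-\nabla f_{S'})\le C_L|S'\setminus S|/n$ for $S\subseteq S'$. The piecewise linear function equal to zero at time $0$ and to $J_z(f_{S_t})$ at time $1+|S_t|/n\le1.1$ is therefore $(p+1/4)^{1/2}C_L$-Lipschitz. By rules (a)--(c), the cost of \eqref{eq:tree} is at most
\[
\sum_z\frac{1.1(p+1/4)}{2p}\pi_z\mu^2\le0.7\mu^2\le(1-\eta)\mu^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}

\begin{proof}
\textit{Upper bound.} For $|z|\le s_S$,
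\[
\operatorname{Var}\Xi(z)=2\Lambda\int_0^{|z|}(|z|-y)^2\max(y,\rho)\,dy\le\frac23\Lambda s_S^4 .
\]
Hence, in any unit direction, $\xi_t$ has variance at most
\[
\frac{2C_\ell^2(n+M)^2\Lambda s_{S_t}^4}{3\mu^2(1-\eta)}\le\frac{\Lambda C_L^2s_{S_t}^4}{\mu^2}.
\]
The Brownian term in \eqref{eq:noise} adds at most $36\eta C_L^2s_{S_t}^4/\mu^2$. Multiplying by $\|H_{S_t}^{-1}\|^2$ proves (i).

\textit{Typical data.} On $\cH_n$ we have $\|\hb-\beta_0\|\le\|\nabla L_\varnothing(\beta_0)\|/\kappa=O_p(n^{-1/2})$. The cap condition then gives
\begin{equation}\label{eq:score}
\max_i\|g_i-X_i\|\le B\|\hb-\beta_0\|=o_p(M^{-1/2}).
\end{equation}
Some unit vector $w$ has $\Pp(w^\top X_1\ge2c)>0$. Since $M=o(n)$, with probability tending to one at least $M$ records have $w^\top g_i\ge c$, and so
\begin{equation}\label{eq:gstar}
g_*\ge cM .
\end{equation}
Neither \eqref{eq:score} nor \eqref{eq:gstar} uses the lower bound on $M$. Curvature of order $n$ excludes $x_1^\top w=0$ almost surely, for every unit $w$. By compactness and the uniform law of large numbers, there is a fixed $\vartheta\in(0,1]$ with $\min_{\|w\|=1}n^{-1}\sum_i|\omega_i^\top w|^3\ge\vartheta$ with probability tending to one.

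\textit{Lower bound.} Take a singleton path to a set attaining $g_*$. It ends with $\|u_S\|\ge cM/n$. Put $b=40/\vartheta$, let $t_k$ be the first time at which $\|u_{S_t}\|\ge b^k\rho_1$, and write $s_k=\|u_{S_{t_k}}\|$ for $k\ge1$, with $s_0=0$. There are $N\ge c\log M$ such times, since $G$ is polylogarithmic and $M\ge n^\epsilon$. By \eqref{eq:step}, $s_k\le2.1b^k\rho_1$.

Given signs $\varsigma_k$, define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''(z)=C_\ell\varsigma_k\operatorname{sign}(z)\quad\text{for }s_{k-1}<|z|\le s_k,\qquad\varphi''(z)=0\quad\text{for }|z|>s_N .
\]
Replace the regularizer and the losses by their quadratic Taylor polynomials at $\hb$, and add $\int_0^{\omega_i^\top(\beta-\hb)}\varphi$ to loss $i$. The retained Hessians differ from $H_S$ by at most $nC_\ell\bar\rho\le\eta\kappa$, so the objectives are convex. The new residual map $\zeta$ thus lies in $\cU_\idx$.

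For $|z|\le s_k$ we have $|\varphi(z)-\varsigma_kC_\ell z|z|/2|\le2C_\ell s_{k-1}s_k$. With $S=S_{t_k}$ and $w=u_S/s_k$, Lemma~\ref{lem:decomp} gives
\[
\varsigma_kw^\top H_S\zeta(S)\ge nC_\ell s_k^2\Big(\frac{\vartheta-\eta}2-\frac{4.2}b\Big)-6\eta C_Ls_k^2\ge\frac\vartheta4C_Ls_k^2
\]
for large $n$. Since $\|H_S\|\le C\kappa$, Lemma~\ref{lem:signs} applies with $w_k=H_Sw/\|H_Sw\|$ and $b_k=c\mu\Vs(S)^{1/2}$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
\textit{Upper bounds.} For $z\in\mathcal A_t$ we have $\|u_{S_t}-z\|\le\delta_z\le4\cdot2^{-j(z)}s_{S_t}$. The summands in \eqref{eq:tree} are independent on a fixed path, which gives $V_t\le CK_t\Vs(S_t)$. The set $\mathcal A_t$ has at most one node per level. The two terms of \eqref{eq:weights} therefore give
\begin{equation}\label{eq:K}
K_t\le1+8\sum_{j\ge1}j(j+1)16^{-j}N_j\log^2(N_j+1),\qquad K_t\le1+2A_\star^2 .
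\end{equation}

Around each level-$j$ node $u_S$, draw the ball of radius $2^{-j-2}s_S\le2^{-j-2}\sigma$. By separation, these balls avoid the origin and are disjoint within one tree. Now compare scales $\sigma$ and $\sigma'\le\sigma/4$. Balls at the first scale lie outside radius $3\sigma/8$, and balls at the second lie inside radius $9\sigma/32$. Splitting the scales into two alternating groups yields
\begin{equation}\label{eq:pack}
N_j\le2N_P(2^{-j-2}).
\end{equation}
Thus $16^{-j}N_j\le512\Psi(P)$. Use this in \eqref{eq:K} for $j\le\lceil\log_2(M+1)\rceil$, and use $N_j\le M$ for larger $j$ and inside the logarithm. This proves the first bound on $K_t$.

Next, $A_\star\le C\sum_j4^{-j}\min(M^{1/2},\Lambda^{1/2}2^{jp/2})$. This is $O(\Lambda^{1/2})$ for $p\le3$ and $O\{\Lambda^{1/2}\log(M+1)\}$ for $p=4$. For $p\ge5$, split the sum at $2^j=(M/\Lambda)^{1/p}$. Both parts are geometric, so $A_\star\le CM^{1/2}(M/\Lambda)^{-2/p}$.

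\textit{Lower bound.} Take $N=N_P(\epsilon)$ disjoint balls avoiding the origin, with centers $z_k=u_{S_{t_k}}$ and radii $h_k=\epsilon s_{S_{t_k}}$. Let $w_k$ be a unit eigenvector for the largest eigenvalue of $H_{S_{t_k}}^{-1}$. Fix a smooth $\chi$ equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Choose $c_1\in(0,1]$ so that, for every unit $w$, the function $\psi_w(z)=c_1\chi(\|z\|^2)w^\top z$ has second and third derivatives of norm at most one. Given signs, put
\[
\phi(v)=C_\ell\sum_k\varsigma_kh_k^3\,\psi_{w_k}\{(v-z_k)/h_k\}.
\]
Replace the regularizer and the losses by their quadratic Taylor polynomials, and add $\phi(\beta-\hb)$ to each loss. The function $\phi$ vanishes near zero, has $C_\ell$-Lipschitz Hessian, and satisfies $n\|\nabla^2\phi\|\le\eta\kappa$. Hence the new residual map $\zeta$ lies in $\cU_\sm$.

Let $S=S_{t_k}$. For $\|v-z_k\|\le h_k/2$, the retained gradient at $\hb+v$ equals
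\[
H_S(v-z_k)+c_1(n-|S|)C_\ell\varsigma_kh_k^2w_k .
\]
Put $b_k=c_1(n-|S|)C_\ell h_k^2\|H_S^{-1}\|$. As $b_k\le\eta h_k$, the gradient vanishes at $v=z_k-\varsigma_kb_kw_k$, and $\zeta(S)=\varsigma_kb_kw_k$. Since $(n-|S|)C_\ell\ge0.81C_L$, we have $b_k^2\ge c\epsilon^4\mu^2\Vs(S)$. Lemma~\ref{lem:signs} gives the ratio $c\epsilon^4N$. The second assertion of (ii) follows by using one ball of radius $\|u_{S_t}\|/2$.

\textit{A path with large packing numbers.} Let $\ell_i(\beta)=\|\beta\|^2/2+g_i^\top\beta$ and $\lambda\mathcal P(\beta)=\|\beta\|^2/2$, where $\|g_i\|\le1$ and $\sum_ig_i=0$. Take $G=B=C_\ell=1$, $C_r=0$, and $\kappa=n/2$, so that $\eta=7M/n$ and $\rho_1=2/n$. Any sequence $0=z_0,z_1,\dots,z_T$ with $T\le M$ and steps at most $1/n$ occurs as $u_{[t]}=z_t$. Indeed, take $g_t=(n+1-t)(z_t-z_{t-1})-z_{t-1}$ and $g_{T+t}=-g_t$ for $t\le T$, and set the other gradients to zero.

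Let $K=\lfloor(\log_8M)/(2p)\rfloor$ and $m=\lfloor\{M/(2K)\}^{1/p}\rfloor$. For $1\le k\le K$, the annulus $8^k\rho_1\le\|z\|\le2\cdot8^k\rho_1$ contains a cubic grid of $m^p$ points with spacing $8^k\rho_1/(m\sqrt p)$. The spacing is at most $1/n$ for large $M$. Traversing each grid through neighboring points takes at most $M/2$ steps in total, and joining the grids takes $O(M^{1/(2p)})$ more. For $\epsilon=1/(5m\sqrt p)$, the balls around the grid points are disjoint. Hence $\Psi(P)\ge cKm^{p-4}$, which proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:select}}

\begin{proof}
On each path, RW covers the residuals at cost $\mu^2$, by \eqref{eq:chain} and $\sum_td_t\le\sqrt D$. Generate the two noises independently, and multiply them by $(1-\alpha)^{-1/2}$ and $\alpha^{-1/2}$. Stacked, they cover two copies of the residual vector at cost $\mu^2$. At each release, keep the noise with the smaller variance. On a fixed path this selection is a linear map, and it depends only on the deletions so far. Apply rule (a) and Lemma~\ref{lem:cover}(i).
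\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
By exchangeability, take $S_t=[t]$, and work on $\cH_n$.

\textit{TREE.} Doob's inequality and \eqref{eq:score} give $\max_t\|g_{S_t}\|=O_p(\sqrt M)$. Hence $\max_t\Vs(S_t)=O_p(\nu_nM^2)$, and it suffices to show $\max_tK_t=O_p(1)$.

Fix $j$. Start a new block of times whenever the martingale $\sum_{i\le t}X_i$ has moved more than $2^{-j}\sqrt M$ from its value at the start of the current block. Let $I_j$ count these exits by time $M$. Orthogonality of increments between stopping times gives $\E I_j\le4^j\E\|X_1\|^2$. Cut further at the multiples of $2^{-j}M$, leaving at most $I_j+2^j$ blocks in $[M]$. Work on the event that the maximum in \eqref{eq:score} is at most $M^{-1/2}$. For two sets $S,S'$ in one block,
\[
\|u_{S'}-u_S\|=\|H_{S'}^{-1}\{g_{S'}-g_S+(H_S-H_{S'})u_S\}\|
\le2^{-j}\Big(\frac{3\sqrt M}\kappa+\eta\|u_S\|\Big)\le C2^{-j}s_S .
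\]
Choose $S$ with the smallest $s_S$ in the block. A volume comparison shows that the block contributes at most $C$ balls to $N_P(2^{-j-2})$. By \eqref{eq:pack}, $N_j\le C(I_j+2^j)$. Since $\sum_j5^{-j}I_j$ has bounded expectation, $\sup_j5^{-j}N_j=O_p(1)$. The first bound in \eqref{eq:K} is therefore $O_p(1)$.

\textit{A window of large gradient sums.} By Donsker's theorem and \eqref{eq:score}, $g_{S_{\lfloor M\tau\rfloor}}/\sqrt M$ converges to a Brownian motion with nonzero covariance. The limit is continuous and almost surely nonzero at $\tau=1$. Combining this with the law of large numbers, for every $\alpha>0$ there are $c,c'>0$ such that, for large $n$ and with probability at least $1-\alpha$,
\begin{equation}\label{eq:window}
\|g_{S_t}\|\ge l:=c\sqrt M\ge1\quad\text{for }t\ge(1-c)M,\qquad
\sum_{(1-c)M+1\le t\le M}\min(\|g_t\|,1)\ge c'M .
\end{equation}
The last row of the table now follows from Theorem~\ref{thm:tree}(ii) at $t=M$.

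\textit{RW.} Put $a=C_L\|H_\varnothing^{-1}\|/(2\kappa^2)$, so that $a^2/\mu^2\asymp\nu_n$. Since $H_S\preceq H_\varnothing$, the definitions give, for $S'=S\cup\{i\}$,
\begin{equation}\label{eq:dlow}
r^\set(S)\ge a\|g_S\|^2,\qquad
d^\set(S,S')\ge a\min\{(\|g_S\|+\|g_{S'}\|)\|g_i\|,\ \|g_S\|^2+\|g_{S'}\|^2\}.
\end{equation}
Telescoping $r^\set$ along a path and using \eqref{eq:gstar} gives $\sqrt{D^\cnt}\ge\sqrt{D^\set}\ge ag_*^2\ge caM^2$. This proves the first row. On \eqref{eq:window}, $\sum_td^\set(S_{t-1},S_t)\ge alc'M$. The final variance of set-based or computable RW is at least this sum times $\sqrt{D^\set}/\mu^2$, which proves the second row.

\textit{The intersection class.} Put $\tau_S=\sum_{i\in S}\min(\|g_i\|,1)$. On \eqref{eq:window}, the window contains $N\ge c''\sqrt M$ times whose values of $\tau_{S_t}$ differ pairwise by at least $2l$. Any signs at these values extend to a $(1/l)$-Lipschitz function $\psi:\R\to[-1,1]$. For a fixed unit vector $w$, define
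\[
\zeta(S)=\frac a2\min(\|g_S\|,l)^2\,\psi(\tau_S)\,w .
\]
Then $\|\zeta(S)\|\le a\|g_S\|^2$, and for every singleton deletion
\[
\|\zeta(S')-\zeta(S)\|\le\frac a2(\|g_S\|+\|g_{S'}\|)\|g_i\|+\frac a2\|g_S\|\|g_i\| .
\]
By \eqref{eq:dlow}, $\zeta\in\cU_0\cap\cU_\Delta$. Lemma~\ref{lem:signs} with $b_k=al^2/2$ gives variance at least $Na^2l^4/(4\mu^2)$, which proves the third row.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
Put $\Sigma_P=\E_P\Sigma$. The leading $t$ blocks of $\Sigma$ depend only on $S_1,\dots,S_t$ and $Y_1,\dots,Y_{t-1}$, whose law does not depend on later deletions. Hence $(\Sigma_P)$ is nested. Lemma~\ref{lem:cover}(ii) gives $\zeta(P)\zeta(P)^\top\preceq\mu^2\Sigma_P$ for every $\zeta\in\cU$, and Jensen's inequality gives $\|(\Sigma_P)_{tt}\|\le\E_PV_t$.

Conversely, any nested family is realized by drawing each $Z_t$ from its Gaussian conditional law given the earlier noise. Nestedness makes this law independent of future deletions. If the family satisfies the constraints, Lemma~\ref{lem:cover}(i) gives certification. Together these statements prove both claims.
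\end{proof}

\subsection{Proof of Proposition~\ref{prop:values}}

\begin{proof}
\textit{Count-based bounds.} Each class is invariant under permutations of the records, so $\{\zeta(P):\zeta\in\cU\}$ does not depend on $P$. Any one matrix of a feasible nested family can therefore be used on every path. Adding an arbitrarily small multiple of the identity makes it positive definite. Thus $\Vad$ equals the fixed covariance optimum. By Proposition 4.5(i) of \citet{kuang2026}, the three fixed covariance optima are the values stated.

\textit{Set-based bounds.} IND and RW give the upper bounds. For $\cU_0$, apply Lemma~\ref{lem:signs} on a path attaining $R^\set$, with the nonzero values of $r^\set(S_t)$ as the $b_k$. For the other classes, both maps $\pm r^\set(\cdot)w$ lie in $\cU_0\cap\cU_\Delta$ for a unit $w$. The same lemma with $N=1$ and \eqref{eq:dlow} give $\Vad(\cU)\ge a^2g_*^4/\mu^2$.

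It remains to bound $D^\set$. From $H_\varnothing\preceq(1+\eta)H_S$ we get $\|H_S^{-1}\|\le(1+\eta)\|H_\varnothing^{-1}\|$. Also $\|H_{S'}^{-1}-H_S^{-1}\|\le\|H_{S'}^{-1}\|B/\kappa$. Substitution in \eqref{eq:dset} yields
\[
d^\set(S,S')\le(1+\eta)a\{(\|g_S\|+\|g_{S'}\|)\|g_i\|+3\eta g_*^2/M\}.
\]
The first term in braces is at most the increase in $(\sum_{i\in S}\|g_i\|)^2$. Summing along a path gives $\sqrt{D^\set}\le(1+3\eta)^2ag_{\mathrm{top}}^2$, which proves (ii).

\textit{Light tails.} We show that $g_*/g_{\mathrm{top}}\to1$ in probability. Let $q_n$ be the essential supremum of $\|X_1\|$ in the bounded case. Otherwise let $q_n=\inf\{z:\bar F(z)\le M/n\}$, which tends to infinity. Fix $b>1$. The sum of the $M$ largest $\|X_i\|$ is at most $Mbq_n+\sum_i(\|X_i\|-bq_n)_+$. The last sum vanishes in the bounded case. Otherwise its mean is at most
\[
Mq_n\sum_{k\ge1}b^{k+1}\epsilon_n^k=o(Mq_n),\qquad\epsilon_n=\sup_{z\ge q_n}\frac{\bar F(bz)}{\bar F(z)}\to0 .
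\]
In both cases $n\bar F(q_n/b)/M\to\infty$. Cover $\R^p$ by finitely many cones $\{z:w^\top z\ge\|z\|/b\}$ with $\|w\|=1$. With probability tending to one, some cone contains $M$ scores of norm above $q_n/b$. Their sum has norm at least $Mq_n/b^2$. By \eqref{eq:score}, $g_*/g_{\mathrm{top}}\ge b^{-3}-o_p(1)$. Let $b\downarrow1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:utility}}

\begin{proof}
Put $L=\log\{n\bar\rho/(\alpha\rho)\}$. By \eqref{eq:res}, $\|e_S\|^2\le C\mu^2\Vs(S)$. With probability at least $1-\alpha/3$ we have $\sup_{\tau\le1}\|W_0(\tau)\|^2\le CL$. It remains to bound $\xi_t$.

\textit{TREE.} Draw $M$ matrix Brownian motions in advance and assign them to nodes in order of creation. With probability at least $1-\alpha/3$, all have squared norm at most $CL$ on $[0,1.1]$. On this event, for every path,
\[
\|H_{S_t}^{-1}\xi_t\|^2\le CL\,\Vs(S_t)\Big(\sum_{z\in\mathcal A_t}4^{-j(z)}\pi_z^{-1/2}\Big)^2 .
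\]
Levels above $\lceil\log_2(M+1)\rceil$ contribute $O(1)$ to the sum, because $\pi_z^{-1}\le Cj^2M\log^2(M+1)$. By Cauchy--Schwarz, the other levels contribute at most $C\sqrt{LK_t}$.

\textit{INDEX.} Replace $u_{S_t}$ by a fixed $u$ in the braces of \eqref{eq:index}. Each $\bar\Xi_i$ is independent of the history at the time record $i$ is chosen. Every coordinate is therefore a martingale in $t$ with a Gaussian initial value, conditionally Gaussian increments, and total variance at most $n\Lambda\max(\|u\|,\rho)^4$. Take a net of the ball $\|u\|\le\bar\rho$ with mesh $\rho^2/(n\bar\rho)$ and at most $e^{CL}$ points. The exponential maximal inequality and a union bound show that, with probability at least $1-\alpha/3$, the norm is at most $C\sqrt{n\Lambda L}\max(\|u\|,\rho)^2$ at all times and net points.

On each half-line, the derivative of $\Xi$ is a Gaussian martingale with variance at most $2\Lambda\bar\rho^2$. With probability at least $1-\alpha/3$, all $2n$ processes are thus $C\bar\rho\sqrt{\Lambda L}$-Lipschitz. Moving from the nearest net point to $u_{S_t}$ changes the sum by at most $C\rho^2\sqrt{\Lambda L}$. Hence $\|H_{S_t}^{-1}\xi_t\|^2\le C\Lambda L\,\Vs(S_t)$ for all $t$.
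\end{proof}

\end{document}
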